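# Level-Set Elimination for Offline Reinforcement Learning: Sample Complexity under Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) with nonlinear function approximation is usually analyzed under Bellman completeness. We determine what can be learned when the function class is only assumed to contain $Q^*$. For every finite class and every data distribution, a one-dimensional transport distance characterizes the number of trajectories needed to estimate $Q^*$. The bounds match up to a factor $\tilde O(H\log N)$, where $H$ is the horizon and $N$ is the size of the class at each stage. They are attained by one algorithm, Level-Set Elimination, which does not know the data distribution. A multiway version of the distance characterizes policy learning.

We then apply this theory to the uniform coverage condition of Di, Zhao, He and Gu (2024). If the condition holds with constant $\kappa$ and every action has behavior probability at least $1/C$, the minimax sample complexity without completeness is
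$$\epsilon^{-2}\exp\Big(\sqrt{2H\log C\,\log(1/\kappa)}\Big)$$
up to polynomial factors. Finally, we show that uniform coverage holds automatically for neural networks with analytic activations and bounded weights, even when the data occupy a small patch of the state space.

## 1 Introduction

In offline RL a policy must be learned from trajectories collected by someone else. When the state space is large, the learner relies on a class of candidate value functions. The basic requirement on this class is *realizability*: it contains the optimal action-value function $Q^*$. Most guarantees also require *Bellman completeness*, meaning that the class contains the Bellman backups of its own members. Completeness is a strong restriction on the unknown dynamics, and adding one function to the class can destroy it.

Di et al. (2024) proved an instance-dependent bound for general nonlinear classes. They assume completeness for the first two moments of every bounded value function. They also introduce a *uniform coverage* condition, under which two members of the class that are close on the data are close everywhere. Unlike concentrability, this condition involves only the class and the data distribution. So does their $D^2$-divergence, which measures uncertainty. It is completeness that allows these quantities to ignore the dynamics.

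Without completeness, the known results are of two kinds. Particular constructions show that learning can be exponentially hard (Wang et al., 2021; Foster et al., 2022). Conditions on the dynamics make it easy again (Xie and Jiang, 2021; Jia et al., 2024). Neither kind gives the sample complexity of a given class on a given data distribution. We therefore ask:

*Given only a function class that contains $Q^*$ and a data distribution, how many trajectories does offline RL need?*

Our contributions are as follows.

- **A characterization for every class.** We define a transport divergence $W$ between candidate value functions. Our algorithm separates every pair of candidates with $W\ge\tilde O(\sqrt{\log N/K})$ from $K$ trajectories. No algorithm can reliably separate a pair with $W<1/\sqrt{2HK}$ (Theorems 5.1 and 5.2).
- **The price of dropping completeness.** Under uniform coverage alone the sample complexity is about $\kappa^{-H}$, and under action coverage alone it can be $C^H$. Under both it is $\exp(\sqrt{2H\log C\log(1/\kappa)})$ up to polynomial factors, so even the constant in the exponent is sharp (Theorem 5.4).
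- **Neural networks.** Every compact analytic parametric class satisfies uniform coverage, provided the data for each action have a support of positive volume. Realizability alone then gives error $\tilde O(K^{-1/2})$ without overlap. With full support, the dependence on $H$ is polynomial (Theorem 5.6).

These results are statistical. Our algorithm enumerates the class and is not oracle-efficient.

**Notation:** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The notation $O(\cdot)$ hides absolute constants. The notation $\tilde O(\cdot)$ also hides logarithms of $H$, $K$, $1/\delta$ and its argument. We use $\min\emptyset=\infty$ and $1/0=\infty$.

## 2 Related Work

**Offline RL with completeness.** Chen and Jiang (2019) analyzed fitted value iteration under completeness and asked whether realizability suffices. Yin et al. (2023) obtained instance-dependent bounds for differentiable classes. Their coverage condition is stated in parameter space and fails whenever two parameters define the same function. Di et al. (2024) replaced it with the function-space condition studied here.

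**Lower bounds under realizability.** Wang et al. (2021) and Zanette (2021) proved exponential lower bounds for linear classes. Foster et al. (2022) showed that concentrability does not suffice. Jia et al. (2024) related policy evaluation to the concentrability of an aggregated MDP, with lower bounds on an enlarged state space. Our lower bound applies to the given class, state space and data distribution.

**Upper bounds under realizability.** The closest algorithm to ours is BVFT (Xie and Jiang, 2021). It compares candidates in pairs using a two-dimensional discretization of their values, and its guarantee assumes bounded transition densities. For linear policy evaluation, Perdomo et al. (2023) and Amortila et al. (2026) give conditions involving the feature dynamics. Tkachuk et al. (2024) and Zheng (2026) assume linear realizability for all policies. Liu et al. (2026) study $Q^*$-approximation under partial coverage with additional structure.

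**Techniques.** Testing on sets where two candidates differ goes back to Yatracos (1985). Related sets appear in Amortila et al. (2024), and test functions for Bellman residuals appear in Zanette and Wainwright (2022). Our divergence is a weak transport cost in the sense of Gozlan et al. (2017). Our multiway test follows the theory of tests between convex hypotheses (Le Cam, 1973). Cutting the horizon into blocks gives an $\exp(\tilde O(\sqrt H))$ running time in interactive linear RL (Kane et al., 2023). We use the same idea with blocks of growing length. Lemma 6.5 adapts the Bautin-ideal method for Bernstein inequalities (Françoise and Yomdin, 1997).

## 3 Preliminaries

We consider an episodic MDP with a standard Borel state space $\mathcal S$, an action set $\mathcal A$ of finite size $A\ge2$, and horizon $H$. Playing $z=(s,a)$ at stage $h$ produces a reward in $[-2,2]$ with mean $r_h(z)$ and a next state with law $\mathbb P_h(\cdot|z)$. Stage $H$ leads to a fixed terminal state.

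For a function $f_h$ on $\mathcal S\times\mathcal A$, write $f_h(s)=\max_af_h(s,a)$. For a kernel $P$, write $Pf_{h+1}(z)=\int f_{h+1}(s')P(ds'|z)$. All value functions vanish at stage $H+1$, and $Q_h^*=r_h+\mathbb P_hQ^*_{h+1}$.

**Offline Reinforcement Learning:** The dataset consists of $K$ independent trajectories $(z_h^k,r_h^k)_{h\in[H]}$ from an unknown Markov behavior policy $\mu$. Let $d_h$ be the law of $z_h^k$, let $\nu_h$ be its state marginal, and let $\|\cdot\|_h$ be the norm of $L_2(d_h)$. We call $d=(d_h)_h$ the data distribution.

**General Function Approximation:** The learner is given $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$, where $\mathcal F_h$ consists of measurable functions $\mathcal S\times\mathcal A\to[0,1]$. The usual setting with values in $[0,H]$ is covered by dividing by $H$. We put $\|f\|_\infty=\max_h\|f_h\|_\infty$.

**Assumption 3.1 (Realizability).** $Q^*\in\mathcal F$.

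Let $\mathfrak M(\mathcal F,d)$ be the set of all instances (MDP, initial law and behavior policy) that satisfy Assumption 3.1 and have data distribution $d$.

If $\mathcal F_h$ is finite, put $\mathcal F_h'=\mathcal F_h$. Otherwise let $\mathcal F_h'\subseteq\mathcal F_h$ be a finite $K^{-1/2}$-net in the supremum norm. Put $N=\max_h|\mathcal F'_h|$.

A kernel $P$ is *compatible* at stage $h$ if $\int P(\cdot|z)\,d_h(dz)=\nu_{h+1}$. The compatible kernels form a convex set that contains $\mathbb P_h$.

**Definition 3.2 (Transport divergence).** For $f,f'\in\mathcal F$, put $g_h(z)=f_h(z)-f_h'(z)$ and $v_h(s)=f_h(s)-f_h'(s)$. Define
$$W_h(f,f')=\inf_{P\text{ compatible}}\|g_h-Pv_{h+1}\|_h .$$
For a finite set $\mathcal G\subseteq\mathcal F$, define
$$W_h(\mathcal G)=2\inf_{r,\ P\text{ compatible}}\ \max_{f\in\mathcal G}\|f_h-r-Pf_{h+1}\|_h ,$$
where $r$ ranges over measurable functions. In both cases let $W=\max_hW_h$.

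The two definitions agree when $\mathcal G=\{f,f'\}$, because the best $r$ is then a midpoint. Since $f_h-Pf_{h+1}$ takes values in $[-1,1]$, we may always clip $r$ to that interval.

**Remark 3.3.** The quantity $W_h(f,f')$ depends only on two distributions on the real line: that of $g_h$ under $d_h$ and that of $v_{h+1}$ under $\nu_{h+1}$. It vanishes exactly when the first is dominated by the second in convex order (Strassen, 1965). The $D^2$-divergence of Di et al. (2024) counts all of the disagreement $g_h$ on the data as evidence. Our divergence counts only the part that disagreement at the next stage cannot explain.

**Data Coverage Assumptions:** Our general results need no coverage. Theorem 5.4 uses the following two conditions.

**Assumption 3.4 (Uniform coverage; Di et al., 2024).** For some $\kappa\in(0,1)$, we have $\|f_h-f_h'\|_h^2\ge\kappa\|f_h-f_h'\|_\infty^2$ for all $h$ and all $f_h,f_h'\in\mathcal F_h$.

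**Assumption 3.5 (Action coverage).** For some $C\in[2,\infty]$, we have $\mu_h(a|s)\ge1/C$ for all $h,s,a$. The value $C=\infty$ imposes no restriction.

## 4 Algorithm

A *level set* of a function $u$ is a set $\{u>t\}$, $\{u\ge t\}$, $\{u<t\}$ or $\{u\le t\}$ with $t\in\mathbb R$. Let $n_h(E)$ be the number of $k$ with $z_h^k\in E$, and put $\ell=\log(8NKH/\delta)$. The temporal-difference errors and the Bellman error of a candidate $f$ are
$$\xi_h^k(f)=f_h(z_h^k)-r_h^k-f_{h+1}(s_{h+1}^k),\qquad \Delta_h^f=f_h-r_h-\mathbb P_hf_{h+1}.$$
Both lie in $[-3,3]$, and $\mathbb E[\xi_h^k(f)\mid z_h^k]=\Delta_h^f(z_h^k)$.

> **Algorithm 1: Level-Set Elimination**
>
> 1. Put $\mathcal F'_{H+1}=\{0\}$. For each $h$, call $(f_h,f_{h+1})\in\mathcal F_h'\times\mathcal F_{h+1}'$ *consistent* if
> $$\Big|\sum_{k:\,z_h^k\in E}\xi_h^k(f)\Big|\le5\sqrt{\ell\,n_h(E)}$$
> for every $f_h'\in\mathcal F_h'$ and every level set $E$ of $f_h-f_h'$.
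> 2. Let $\widehat{\mathcal F}$ be the set of sequences $f$ in which every consecutive pair is consistent.
> 3. **Output** any $\hat f\in\widehat{\mathcal F}$ and its greedy policy $\hat\pi$.

The algorithm checks that a candidate is nearly unbiased wherever it exceeds a rival, or falls below one, by a given amount. It does not use $d$, $\mu$, $\kappa$ or $C$. Each family of level sets is scanned by sorting, and $\hat f$ is a path in a layered graph. Given the function values, the running time is $\tilde O(HN^3K)$.

## 5 Main Results

### 5.1 Every function class

Throughout, $\rho_K=c\sqrt{\ell\log(2K)/K}$ for a sufficiently large absolute constant $c$.

**Theorem 5.1.** Under Assumption 3.1, the following holds with probability at least $1-\delta$. The set $\widehat{\mathcal F}$ is nonempty, it contains $Q^*$ if $\mathcal F$ is finite, and
$$W(f,f')\le\rho_K\qquad\text{for all }f,f'\in\widehat{\mathcal F}\cup\{Q^*\}.$$
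Consequently, for all $h$ and $z$,
$$|\hat f_h(z)-Q_h^*(z)|\le B_h(z):=\sup\big\{|f_h(z)-Q_h^*(z)|:\ f\in\mathcal F,\ W(f,Q^*)\le\rho_K\big\},$$
and for every state $s$,
$$V_1^*(s)-V_1^{\hat\pi}(s)\le2\sum_{h=1}^H\mathbb E_{\hat\pi}\big[\max_aB_h(s_h,a)\,\big|\,s_1=s\big].$$

To state the converse, we define two learning tasks.

- *Value estimation* asks for $\hat Q$ with $\|\hat Q-Q^*\|_\infty\le\epsilon$.
- *Policy learning* asks for a deterministic $\hat\pi$ with $V_h^*(s)-Q_h^*(s,\hat\pi_h(s))\le\epsilon$ for all $h,s$. This is necessary for being $\epsilon$-optimal from every stage and state, and sufficient for being $H\epsilon$-optimal.

Let $K_{\rm val}$ and $K_{\rm pol}$ be the least $K$ for which some algorithm solves the respective task with probability at least $1-\delta$ on every instance in $\mathfrak M(\mathcal F,d)$.

Call $\mathcal G\subseteq\mathcal F$ *conflicting* if, at some $(h,s)$, no action $a$ satisfies $f_h(s)-f_h(s,a)\le\epsilon$ for all $f\in\mathcal G$. Define
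$$w_{\rm val}=\min\{W(f,f'):\|f-f'\|_\infty>2\epsilon\},\qquad w_{\rm pol}=\min\{W(\mathcal G):\mathcal G\text{ conflicting},\ |\mathcal G|\le A\}.$$

**Theorem 5.2.** For every finite $\mathcal F$, every $d$, every $\epsilon>0$ and every $\delta\le1/(2A)$,
$$\frac1{2Hw_{\rm val}^2}\le K_{\rm val}\le\tilde O\Big(\frac{\log(N/\delta)}{w_{\rm val}^2}\Big),\qquad\frac1{AHw_{\rm pol}^2}\le K_{\rm pol}\le O\Big(\frac{A\log(NH/\delta)}{w_{\rm pol}^2}\Big).$$
The first upper bound is attained from $\widehat{\mathcal F}$, without knowledge of $d$. So is the second, up to logarithms, when $A=2$. For larger $A$, our procedure for policy learning uses $d$.

**Remark 5.3.** When $H$, $A$ and $\log N$ are polynomially bounded, realizability suffices for sample-efficient policy learning *if and only if* $1/w_{\rm pol}$ is polynomially bounded. The converse also holds pointwise. By Lemma 6.3, if $W(f,f')<(2HK)^{-1/2}$, then every estimator of $Q_h^*(z)$ errs by at least $|f_h(z)-f_h'(z)|/2$ with probability above $1/4$ on some instance with $Q^*\in\{f,f'\}$.

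### 5.2 Uniform coverage without completeness

Put $J_0=1$ and $J_i=\lceil i\log(1/\kappa)/\log C\rceil$ for $i\ge1$. When $C=\infty$, put $J_i=1$. Let $R$ be the least integer with $J_0+\dots+J_{R-1}\ge H$.

**Theorem 5.4.**

(a) Under Assumptions 3.1, 3.4 and 3.5, with probability at least $1-\delta$, Algorithm 1 satisfies, for every $s$,
$$V_1^*(s)-V_1^{\hat\pi}(s)\le2H\|\hat f-Q^*\|_\infty\le8HR\,\kappa^{-R/2}\rho_K.$$

(b) Let $R\ge3$ and $\epsilon\le(1-\sqrt\kappa)/6$. There are two instances satisfying the same assumptions, with two states, two actions and a common class with $N=2$, for which the following holds. Any algorithm that finds an $\epsilon$-optimal policy at the initial state of the data, with probability at least $3/4$ on both instances, needs
$$K\ge\frac{(1-\sqrt\kappa)^2\kappa^2}{24R}\cdot\frac{\kappa^{-R}}{\epsilon^2}.$$

(c) If $C=\infty$, then $R=H$. Otherwise,
$$C^{-1}\ \le\ \frac{\kappa^{-R}}{\exp\big(\sqrt{2H\log C\log(1/\kappa)}\big)}\ \le\ \kappa^{-2}.$$

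**Remark 5.5.** Linear features with $\|\phi\|_2\le1$ and second-moment matrix at least $\kappa I$ satisfy Assumption 3.4. So the exponential barrier of Wang et al. (2021) becomes subexponential for trajectories from a behavior policy with bounded $C$.

If a finite class happens to be Bellman complete, the same algorithm has error $O(H\rho_K/\sqrt\kappa)$ under Assumption 3.4 (Appendix D). Thus completeness replaces the factor $\kappa^{-R}$ by $\kappa^{-1}$ and leaves the dependence on $\epsilon$ unchanged.

### 5.3 Analytic function classes

Let $\mathcal S=[0,1]^n$. Call a class *analytic* if it has the form $\{f_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^p$ is compact and each map $(\theta,s)\mapsto f_\theta(s,a)$ is real analytic near $\Theta\times\mathcal S$. This includes every fixed architecture with bounded weights built from affine layers, tanh, sigmoid, softplus, GELU and softmax attention. The parameters need not be identifiable. Such a class is Lipschitz in $\theta$, so $\log N=O(p\log K)$ for large $K$.

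**Theorem 5.6.** Suppose each $\mathcal F_h$ is analytic and Assumption 3.1 holds.

(a) If the support of $d_h(\cdot,a)$ has positive Lebesgue measure for all $h$ and $a$, then Assumption 3.4 holds for some $\kappa>0$. Hence Algorithm 1 has suboptimality $\tilde O(K^{-1/2})$ from every state, with a constant that depends only on $\mathcal F$, $d$ and $H$.

(b) Suppose all stages use the same class, and $d_h(\{s':\|s'-s\|_2\le t\}\times\{a\})\ge c_0t^n$ for all $h,s,a$ and $t\le1$. Then with probability at least $1-\delta$,
$$\|\hat f-Q^*\|_\infty\le c_1H^{1+n/2}\rho_K,$$
where $c_1$ depends only on the class and on $c_0>0$.

**Remark 5.7.** No regularity of the dynamics is assumed. In (a), the behavior policy may be deterministic and the optimal policy may leave the support of the data. The proof gives no explicit value of $\kappa$, which may be extremely small. Part (a) fails for ReLU networks, since a ReLU unit can vanish on the data and be positive elsewhere.

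## 6 Key Techniques

### 6.1 Level sets are enough

Without completeness, the Bellman error is an arbitrary function, and its norm is hard to estimate. Its averages over level sets are easy to estimate.

**Lemma 6.1.** Fix $f^\circ\in\prod_h\mathcal F_h'$ with $\|f^\circ-Q^*\|_\infty\le K^{-1/2}$. There is $\gamma=O(\sqrt{\ell/K})$ such that, with probability at least $1-\delta$, we have $f^\circ\in\widehat{\mathcal F}$ and
$$\big|\mathbb E_{d_h}[\Delta_h^f\mathbf 1_E]\big|\le\gamma\sqrt{d_h(E)}$$
for all $f\in\widehat{\mathcal F}$, all $h$, all $f_h'\in\mathcal F_h'$ and all level sets $E$ of $f_h-f'_h$.

For two survivors, $\Delta_h^f-\Delta_h^{f'}=g_h-\mathbb P_hv_{h+1}$. This function may have a large norm. The next lemma shows that some compatible kernel makes the norm small.

**Lemma 6.2.** Let $g:\mathcal S\times\mathcal A\to[-1,1]$ and $v:\mathcal S\to[-1,1]$. Suppose $|\mathbb E_{d_h}[(g-\mathbb P_hv)\mathbf 1_E]|\le\tau\sqrt{d_h(E)}$ for all level sets $E$ of $g$. Then
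$$\inf_{P\text{ compatible}}\|g-Pv\|_h\le\tau\big(2+\sqrt{\log K}\big)+1/K.$$

### 6.2 Compatible kernels give hard instances

A kernel that makes $W$ small defines MDPs that the data cannot tell apart.

**Lemma 6.3.** Let $|\mathcal G|\le m$ and $mHK\,W(\mathcal G)^2<1$. There are instances $M_f\in\mathfrak M(\mathcal F,d)$ with $Q^*=f$, one for each $f\in\mathcal G$, with the following property. Let $(\mathcal E_f)_{f\in\mathcal G}$ be events, determined by the data and the learner's randomness, whose union is the whole sample space. Then $\Pr_{M_f}(\mathcal E_f)>1/(2m)$ for some $f$.

### 6.3 Propagating the excess over a threshold

**Lemma 6.4.** In the notation of Definition 3.2, for every $t\ge0$,
$$\big\|(|g_h|-t)_+\big\|_h\le W_h(f,f')+\big\|(|v_{h+1}|-t)_+\big\|_{L_2(\nu_{h+1})}.$$

*Proof.* For compatible $P$, we have $(|g_h|-t)_+\le|g_h-Pv_{h+1}|+P(|v_{h+1}|-t)_+$ pointwise. By Jensen's inequality, $P$ is a contraction from $L_2(\nu_{h+1})$ to $L_2(d_h)$. Take norms, and then the infimum over $P$. ∎

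With a fixed threshold, only the excess error is amplified, by a factor $\sqrt C$ per stage. Resetting the threshold to the current supremum error costs a factor $\kappa^{-1/2}$. The lengths $J_i$ balance these two costs.

### 6.4 Finitely many points control an analytic family

**Lemma 6.5.** Let $T$ be a compact subset of a Euclidean space, and let $G(\vartheta,s)$ be real analytic near $T\times[0,1]^n$. Let $E\subseteq[0,1]^n$ have positive Lebesgue measure. There are $s_1,\dots,s_m\in E$ and $L\ge1$ such that
$$|G(\vartheta,s)|+\|\nabla_sG(\vartheta,s)\|_2\le L\max_j|G(\vartheta,s_j)|\qquad\text{for all }\vartheta\in T,\ s\in[0,1]^n.$$

The constant stays bounded as $G(\vartheta,\cdot)$ approaches the zero function. This does not follow from compactness, and it is what allows non-identifiable parameters.

## 7 Conclusion and Future Work

We characterized the sample complexity of offline RL under realizability alone, for every finite class and data distribution. We also found its sharp growth in the horizon under uniform coverage, and verified uniform coverage for analytic networks.

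Several questions remain. We do not know whether a regression oracle can attain these bounds. Our lower bounds use rewards with constant noise, so they leave room for variance-dependent refinements. Our characterization of policy learning concerns all states at once, and the corresponding question for a single initial distribution is open.

## References

- P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. COLT, 2024.
- P. Amortila, A. Huang, A. Krishnamurthy, N. Jiang. A unifying view of coverage in linear off-policy evaluation. arXiv:2601.19030, 2026.
- M. Atiyah, I. Macdonald. *Introduction to Commutative Algebra*. 1969.
- J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.
- Q. Di, H. Zhao, J. He, Q. Gu. Pessimistic nonlinear least-squares value iteration for offline reinforcement learning. ICLR, 2024.
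- D. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022.
- J.-P. Françoise, Y. Yomdin. Bernstein inequalities and applications to analytic geometry and differential equations. *J. Funct. Anal.*, 1997.
- N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali. Kantorovich duality for general transport costs and applications. *J. Funct. Anal.*, 2017.
- R. Gunning, H. Rossi. *Analytic Functions of Several Complex Variables*. 1965.
- Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024.
- D. Kane, S. Liu, S. Lovett, G. Mahajan, C. Szepesvári, G. Weisz. Exponential hardness of reinforcement learning with linear function approximation. COLT, 2023.
- L. Le Cam. Convergence of estimates under dimensionality restrictions. *Ann. Statist.*, 1973.
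- H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107, 2026.
- J. Perdomo, A. Krishnamurthy, P. Bartlett, S. Kakade. A complete characterization of linear estimators for offline policy evaluation. *JMLR*, 2023.
- V. Strassen. The existence of probability measures with given marginals. *Ann. Math. Statist.*, 1965.
- V. Tkachuk, G. Weisz, C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. NeurIPS, 2024.
- R. Wang, D. P. Foster, S. Kakade. What are the statistical limits of offline RL with linear function approximation? ICLR, 2021.
- T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
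- M. Yin, M. Wang, Y.-X. Wang. Offline reinforcement learning with differentiable function approximation is provably efficient. ICLR, 2023.
- A. Zanette. Exponential lower bounds for batch reinforcement learning: Batch RL can be exponentially harder than online RL. ICML, 2021.
- A. Zanette, M. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. NeurIPS, 2022.
- Z. Zheng. Computationally efficient offline policy optimization with all-policy linear realizability. arXiv:2611.11423, 2026.

## A Comparison of offline RL guarantees

| Work | Function class | Coverage | Sample complexity |
|---|---|---|---|
| Di et al. (2024) | General, complete | Uniform | Polynomial |
| Wang et al. (2021) | Linear, realizable | Uniform | $e^{\Omega(H)}$ |
| Xie and Jiang (2021) | General, realizable | Transition densities and actions | Polynomial |
| Theorem 5.2 | General, realizable | Any | $w_{\rm val}^{-2}$ and $w_{\rm pol}^{-2}$ |
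| Theorem 5.4 | General, realizable | Uniform and actions | $\epsilon^{-2}e^{\sqrt{2H\log C\log(1/\kappa)}}$ |

The last two rows are both upper and lower bounds, up to the factors stated in the theorems.

## B Proof of Theorem 5.1

### B.1 Proof of Lemma 6.1

*The candidate $f^\circ$ survives.* Fix $h$ and condition on $(z_h^k)_k$. The variables $\xi_h^k(Q^*)$ are then independent and centered, and each lies in an interval of length 5. As $f_h'$ varies, the level sets of $f_h^\circ-f_h'$ select at most $2KN$ nonempty sets of indices.

By Hoeffding's inequality, the sum over one such set exceeds $\sqrt{12.5\,\ell\,n_h(E)}$ in absolute value with probability at most $2e^{-\ell}$. A union bound over sets and stages has total probability at most $\delta/2$. Replacing $Q^*$ by $f^\circ$ changes each sum by at most $2n_h(E)/\sqrt K\le\sqrt{2\ell\,n_h(E)}$. Since $\sqrt{12.5}+\sqrt2<5$, we get $f^\circ\in\widehat{\mathcal F}$.

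*Survivors have small averages.* Fix $h,f_h,f_{h+1},f_h'$. The upper level sets of $f_h-f_h'$ form a chain under inclusion. Group them by the interval $[j/K,(j+1)/K)$ that contains their $d_h$-measure, and choose one representative from each nonempty group. Do the same for the lower level sets. Every level set differs from its representative by a set of measure at most $1/K$.

There are at most $2(K+1)HN^3$ choices of stage, functions and representative $E$. The variable $\xi_h^k(f)\mathbf 1_E(z_h^k)$ is bounded by 3 and has second moment at most $9d_h(E)$. By Lemma F.1 and a union bound, with probability at least $1-\delta/2$ every choice satisfies
$$\Big|\frac1K\sum_{k:\,z_h^k\in E}\xi_h^k(f)-\mathbb E_{d_h}[\Delta_h^f\mathbf 1_E]\Big|=O\Big(\sqrt{\frac{\ell\,d_h(E)}K}+\frac\ell K\Big),\qquad\frac{n_h(E)}K\le2d_h(E)+O\Big(\frac\ell K\Big).$$
For a consistent pair it follows that
$$|\mathbb E_{d_h}[\Delta_h^f\mathbf 1_E]|=O\big(\sqrt{\ell\,d_h(E)/K}+\ell/K\big).$$
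Passing from representatives to all level sets preserves this estimate, because $|\Delta_h^f|\le3$. If $d_h(E)\ge\ell/K$, the first term dominates. Otherwise use $|\mathbb E_{d_h}[\Delta_h^f\mathbf 1_E]|\le3d_h(E)\le3\sqrt{\ell\,d_h(E)/K}$. ∎

### B.2 Proof of Lemma 6.2

Let $q_g$ and $q_v$ be the nondecreasing quantile functions of $g$ under $d_h$ and of $v$ under $\nu_{h+1}$.

*Step 1: tails.* Fix $p\in(0,1]$ and choose $t$ with $d_h(g>t)\le p\le d_h(g\ge t)$. Let $\chi$ be a convex combination of $\mathbf 1\{g>t\}$ and $\mathbf 1\{g\ge t\}$ with mean $p$. Draw $z\sim d_h$ and $s'\sim\mathbb P_h(\cdot|z)$. Then
$$\mathbb E[\chi(z)g(z)]=\int_{1-p}^1q_g,\qquad\mathbb E[\chi(z)v(s')]\le\int_{1-p}^1q_v.$$
The inequality holds because $0\le\chi\le1$, $\mathbb E\chi=p$ and $s'\sim\nu_{h+1}$. The hypothesis and the concavity of the square root give the first bound below. Applying the same argument to $-g$ and $-v$ gives the second:
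$$\int_{1-p}^1(q_g-q_v)\le\tau\sqrt p,\qquad\int_0^p(q_v-q_g)\le\tau\sqrt p.\tag{1}$$

*Step 2: duality.* The functions $Pv$ with $P$ compatible form a convex subset of $L_2(d_h)$. By the dual formula for the distance to a convex set,
$$\inf_P\|g-Pv\|_h=\sup_{\|u\|_h\le1}\ \inf_P\ \mathbb E_{d_h}[u\,(g-Pv)].$$
Fix $u$, and let $\psi$ be its quantile function. Let $U$ be uniform on $(0,1)$. Draw $z$ from $d_h$ conditioned on $u(z)=\psi(U)$, and draw $s'$ from $\nu_{h+1}$ conditioned on $v(s')=q_v(U)$. The conditional law of $s'$ given $z$ is a compatible kernel $P$, and $\mathbb E_{d_h}[u\,Pv]=\int\psi q_v$. The rearrangement inequality gives $\mathbb E_{d_h}[ug]\le\int\psi q_g$. It therefore suffices to bound $\int_0^1\psi(q_g-q_v)$.

*Step 3: summing over levels.* Write $\psi=\int_0^\infty(\mathbf 1\{\psi>x\}-\mathbf 1\{\psi<-x\})\,dx$. The first set is an upper interval of $(0,1)$ and the second is a lower interval. Let $p(x)$ be their total length, so that $\int_0^\infty2xp(x)\,dx=\|u\|_h^2\le1$. By (1) and $|q_g-q_v|\le2$,
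$$\int_0^1\psi(q_g-q_v)\le\int_0^K\tau\sqrt{2p(x)}\,dx+\int_K^\infty2p(x)\,dx.$$
The range $[0,1]$ contributes at most $\sqrt2\,\tau$. By Cauchy–Schwarz, the range $[1,K]$ contributes at most $\tau(\int_1^Kdx/x)^{1/2}=\tau\sqrt{\log K}$. The last integral is at most $1/K$. ∎

### B.3 Completing the proof

Work on the event of Lemma 6.1, taking $f^\circ=Q^*$ if $\mathcal F$ is finite. Let $f,f'\in\widehat{\mathcal F}$. A level set of $g_h$ is a level set of both $f_h-f_h'$ and $f_h'-f_h$. Since $g_h-\mathbb P_hv_{h+1}=\Delta_h^f-\Delta_h^{f'}$, Lemma 6.2 applies with $\tau=2\gamma$. This bounds $W(f,f')$ by $O(\sqrt{\ell\log(2K)/K})$.

Definition 3.2 also gives $W(f,Q^*)\le W(f,f^\circ)+2K^{-1/2}$. This proves the first claim, and the bound by $B_h$ follows.

Finally,
$$V_1^*(s)-V_1^{\hat\pi}(s)=\sum_h\mathbb E_{\hat\pi}[V_h^*(s_h)-Q_h^*(s_h,a_h)\mid s_1=s].$$
Because $\hat\pi$ is greedy for $\hat f$, each integrand is at most $2\max_a|\hat f_h(s_h,a)-Q_h^*(s_h,a)|$. ∎

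## C Proof of Theorem 5.2

### C.1 Proof of Lemma 6.3

For each $h$, choose a compatible $P_h$ and a function $r_h^0$ with values in $[-1,1]$ such that
$$4mHK\,\|r_h^f-r_h^0\|_h^2\le1\quad\text{for all }f\in\mathcal G,\qquad\text{where }r_h^f=f_h-P_hf_{h+1}.$$
Let $M_f$ have transitions $P_h$ and initial law $\nu_1$. Its behavior policy is the conditional law of $a$ given $s$ under $d_h$. Its rewards take the values $\pm2$, have mean $r_h^f$, and are drawn independently of the next state.

By compatibility, the data distribution of $M_f$ is $d$. By backward induction, its optimal action-value function is $f$. Define a reference instance $M_0$ in the same way, with mean rewards $r_h^0$.

These instances differ only in their rewards. The chain rule and Lemma F.2(a) bound the divergence between the data laws by $\mathrm{KL}(M_0\|M_f)\le1/(12m)$. Some $f$ has $p:=\Pr_{M_0}(\mathcal E_f)\ge1/m$. If $\Pr_{M_f}(\mathcal E_f)\le p/2$, then data processing and Lemma F.2(b) give $\mathrm{KL}(M_0\|M_f)\ge p/8\ge1/(8m)$. This is a contradiction. ∎

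### C.2 Lower bounds

If $\|f-f'\|_\infty>2\epsilon$, every estimate fails for $f$ or for $f'$. If $\mathcal G$ is conflicting, every deterministic policy fails for some member of $\mathcal G$. Apply Lemma 6.3 to the minimizers defining $w_{\rm val}$ and $w_{\rm pol}$, with $m=2$ and $m=A$ respectively. Take $\mathcal E_f$ to be the event that the output fails for $f$.

### C.3 Upper bounds

*Value estimation.* Take $K$ large enough that $\rho_K<w_{\rm val}$. By Theorem 5.1, $\widehat{\mathcal F}$ contains $Q^*$ and has diameter at most $2\epsilon$. The average of its pointwise maximum and minimum is within $\epsilon$ of $Q^*$.

*Policy learning.* It suffices to find a set of survivors that contains $Q^*$ and has no conflicting subset of size at most $A$. Indeed, at every $(h,s)$ some action is then within $\epsilon$ of optimal for all survivors. Otherwise, one witness for each action would form a conflicting subset. When $A=2$, the set $\widehat{\mathcal F}$ has this property once $\rho_K<w_{\rm pol}$.

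For general $A$, assume $0<w_{\rm pol}<\infty$, since the other cases are trivial. Fix $h$ and $\mathcal G$ with $|\mathcal G|\le A$ and $\omega:=W_h(\mathcal G)/2\ge w_{\rm pol}/2$. Only the pairs $(f_h,f_{h+1})$ matter, so we regard $\mathcal G$ as a set of such pairs.

Let $\mathcal U$ be the closure in $L_2(d_h)^{\mathcal G}$ of
$$\{(f_h-r-Pf_{h+1})_{f\in\mathcal G}:\ |r|\le2,\ P\text{ compatible}\}.$$
This set is convex and weakly compact. Its coordinates are bounded by 3, and it contains $(\Delta_h^f)_f$. By Sion's minimax theorem, $\sum_f\lambda_f\|u_f\|_h^2$ has a saddle point $(u,\lambda)$ over $u\in\mathcal U$ and probability vectors $\lambda$. Its value is $\omega^2$, so $\|u_f\|_h\le\omega$ for all $f$. First-order optimality in $u$ gives
$$\sum_f\lambda_f\,\mathbb E_{d_h}[u_f\Delta_h^f]\ge\sum_f\lambda_f\|u_f\|_h^2=\omega^2.\tag{2}$$

The functions $u_f$ depend only on $\mathcal G$ and $d$. Delete every sequence containing $(f_h,f_{h+1})$ if
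$$\frac1K\sum_ku_f(z_h^k)\,\xi_h^k(f)\ge\frac{\omega^2}2.$$
The summands are bounded by 9 and have second moment at most $9\omega^2$. By Lemma F.1, the statistic deviates from its mean by $\omega^2/2$ or more with probability at most $2e^{-K\omega^2/96}$.

Run this test for all such $h$ and $\mathcal G$. There are at most $HAN^{2A}$ statistics. For $K=O(A\log(NH/\delta)/w_{\rm pol}^2)$, none deviates with probability at least $1-\delta$. On this event $Q^*$ survives, since its statistics have mean zero. Every conflicting set of size at most $A$ is tested at some stage, and it loses a member by (2). ∎

## D Proof of Theorem 5.4

### D.1 Upper bound

Work on the event of Theorem 5.1. Put $g=\hat f-Q^*$, $m_h=\|g_h\|_\infty$ and $e_h(t)=\|(|g_h|-t)_+\|_h$. Note that $|v_h(s)|\le\max_a|g_h(s,a)|$. Lemma 6.4 therefore gives
$$e_h(m_{h+1})\le\rho_K.\tag{3}$$
When $C<\infty$, Lemma 6.4 and Assumption 3.5 also give $e_h(t)\le\rho_K+\sqrt C\,e_{h+1}(t)$ for $h<H$.

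Let $1\le J\le H+1-h$ and $t=m_{h+J}$. Apply the last inequality $J-1$ times and then use (3). With $C^0=1$, this yields
$$e_h(t)\le\rho_K\sum_{j<J}C^{j/2}\le4\rho_KC^{(J-1)/2}.$$
Assumption 3.4 gives $\sqrt\kappa\,m_h\le\|g_h\|_h\le t+e_h(t)$. Hence
$$m_h\le\kappa^{-1/2}\big(m_{h+J}+4\rho_KC^{(J-1)/2}\big).\tag{4}$$

Going backward from stage $H$, divide the stages into blocks $0,\dots,R-1$ of lengths $J_0,\dots,J_{R-1}$. Shorten block $R-1$ if necessary. For $h$ in block $i$, choose $J\le J_i$ so that $h+J$ is the first stage of block $i-1$, or is $H+1$ when $i=0$. Then $C^{J-1}\le\kappa^{-i}$.

Starting from $m_{H+1}=0$, induction on $i$ in (4) gives
$$m_h\le4(i+1)\kappa^{-(i+1)/2}\rho_K\qquad\text{for }h\text{ in block }i.$$
So $\|\hat f-Q^*\|_\infty\le4R\kappa^{-R/2}\rho_K$. The bound on the policy follows as in Appendix B.3.

### D.2 Lower bound

The instances are chains of combination locks. The prizes of the later locks shift all the values in an earlier lock, and this shift provides uniform coverage.

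*Construction.* Let $\mathcal S=\mathcal A=\{0,1\}$. The initial state is 1, and $\mu_h(1|s)=1/C$, so Assumption 3.5 holds. Put $t_i=t_0\kappa^{-i/2}$, with $t_0$ chosen so that
$$t_{R-2}=\frac{6\epsilon}{1-\sqrt\kappa}\le1.$$
Then $t_{R-2}-t_{R-3}=6\epsilon$.

An episode passes through locks $R-2,R-3,\dots,1$ in that order, and lock $i$ lasts $J_i$ stages. One payment stage follows. This fits within the horizon because $J_0+\dots+J_{R-2}<H$. All rewards take the values $\pm2$. The instance with index $\theta\in\{0,1\}$ is defined as follows.

- Before the last stage of a lock, the pair $(1,1)$ leads to state 1, and every other pair leads to state 0.
- At the last stage of lock $i$, every pair leads to state 1. The pair $(1,1)$ has mean reward $\theta(t_i-t_{i-1})$.
- At the payment stage, every pair has mean reward $\theta t_0$.
- At stage 1, action 0 has mean reward $3\epsilon$.
- All other mean rewards are zero. Transitions from the payment stage onward are arbitrary and common to both instances.

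*The assumptions hold.* By backward induction,
$$Q_h^{*,\theta}(s,a)=\theta g_h(s,a)+3\epsilon\,\mathbf 1\{h=1,\ a=0\}.$$
Inside lock $i$, the function $g_h$ equals $t_i$ at $(1,1)$ and $t_{i-1}$ elsewhere. It equals $t_0$ at the payment stage and zero afterward. All these values of $Q_h^{*,\theta}$ lie in $[0,1]$.

Take $\mathcal F_h=\{Q_h^{*,0},Q_h^{*,1}\}$. Since $g_h\ge\sqrt\kappa\|g_h\|_\infty$ everywhere, Assumption 3.4 holds.

*Learning identifies $\theta$.* At the initial state, action $\theta$ is better than the other action by $3\epsilon$. An $\epsilon$-optimal policy must play it with probability at least $2/3$. A successful algorithm therefore identifies $\theta$ with probability at least $3/4$. By Pinsker's inequality, the KL divergence between the two data laws is at least $1/2$.

The behavior policy opens lock $i$ with probability $C^{-J_i}\le\kappa^i$. By Lemma F.2(a), the same divergence is at most
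$$\frac K3\Big(t_0^2+\sum_{i=1}^{R-2}\kappa^it_i^2\Big)\le\frac{KRt_0^2}3=\frac{12KR\,\kappa^{R-2}\epsilon^2}{(1-\sqrt\kappa)^2}.$$
Comparing the two bounds proves (b).

### D.3 The size of $R$

The case $C=\infty$ is immediate. Otherwise put $b=\log(1/\kappa)/\log C$, so that $ib\le J_i\le ib+1$. By the definition of $R$,
$$\frac b2(R-2)(R-1)<H\le R+\frac b2R(R-1)\le\frac b2\Big(R+\frac1b\Big)^2.$$
Thus $\sqrt{2H/b}-1/b\le R\le\sqrt{2H/b}+2$. Multiplying by $\log(1/\kappa)$ and exponentiating gives (c). ∎

### D.4 The complete case in Remark 5.5

Suppose $\mathcal F$ is finite and $r_h+\mathbb P_hf_{h+1}\in\mathcal F_h$ for all $f\in\mathcal F$. Then $\Delta=\Delta_h^{\hat f}$ has the form $\hat f_h-f_h'$. Lemma 6.1, applied to $\{\Delta>t\}$ and $\{\Delta<-t\}$, gives $d_h(|\Delta|>t)\le2\gamma^2/t^2$. Since $|\Delta|\le1$, integrating this tail bound gives $\|\Delta\|_h=O(\rho_K)$.

Assumption 3.4 then yields $\|\Delta\|_\infty=O(\rho_K/\sqrt\kappa)$. The claim follows from $m_h\le\|\Delta_h^{\hat f}\|_\infty+m_{h+1}$. ∎

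## E Proof of Theorem 5.6

### E.1 Proof of Lemma 6.5

By compactness of $T$, it suffices to prove the inequality for $\vartheta$ near a fixed $\vartheta_0\in T$. Extend $G$ holomorphically to a complex neighborhood of $\{\vartheta_0\}\times[0,1]^n$. There is a polydisc $U$ centered at $\vartheta_0$ on which the functions
$$G(\cdot,s),\quad\partial_{s^{(i)}}G(\cdot,s)\qquad(s\in[0,1]^n,\ i\in[n])\tag{5}$$
are holomorphic and uniformly bounded. Here $s^{(i)}$ is the $i$-th coordinate of $s$.

Let $\mathcal O$ be the ring of holomorphic germs at $\vartheta_0$, with maximal ideal $\mathfrak m$. Let $I$ be the ideal generated by $\{G(\cdot,s):s\in E\}$. By Lemma F.3, it is generated by $G(\cdot,s_1),\dots,G(\cdot,s_m)$ for some $s_j\in E$.

*All functions in (5) have germs in $I$.* For each $k$, the space $\mathcal O/(I+\mathfrak m^k)$ is finite-dimensional. The image of $G(\cdot,s)$ in this space is a linear function of finitely many Taylor coefficients, so it is analytic in $s$. It vanishes on $E$, which has positive measure. Hence it vanishes identically, and so do its derivatives in $s$. Now use $\bigcap_k(I+\mathfrak m^k)=I$.

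*A uniform bound.* Let $\mathcal B$ be the space of bounded holomorphic functions on $U$ whose germ lies in $I$. Membership in $I+\mathfrak m^k$ is a closed condition in the supremum norm. By Lemma F.3, $\mathcal B$ is therefore a Banach space. For integers $q\ge1$, define
$$\mathcal B_q=\Big\{\varphi\in\mathcal B:\ |\varphi(\vartheta)|\le q\max_j|G(\vartheta,s_j)|\text{ for all }\vartheta\in U\text{ with }\|\vartheta-\vartheta_0\|_2<1/q\Big\}.$$
These sets are closed, convex and symmetric. They cover $\mathcal B$, because the germs $G(\cdot,s_j)$ generate $I$. By Baire's theorem, some $\mathcal B_q$ has nonempty interior, and so it contains a ball around zero. The functions in (5) form a bounded subset of $\mathcal B$. They therefore lie in a fixed multiple of $\mathcal B_q$, which is the required inequality. ∎

### E.2 Completing the proof

For (a), fix $h$ and $a$. Apply Lemma 6.5 with
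$$G((\theta,\theta'),s)=f_\theta(s,a)-f_{\theta'}(s,a),$$
taking $E$ to be the support of $d_h(\cdot,a)$. Let $g=f_\theta-f_{\theta'}$, and let $s_j$ maximize $|g(s_j,a)|$ among the points given by the lemma. On the ball of radius $1/(2L)$ around $s_j$,
$$|g(\cdot,a)|\ge\frac{|g(s_j,a)|}2\ge\frac{\|g(\cdot,a)\|_\infty}{2L}.$$
There are finitely many such balls, and each has positive mass under $d_h(\cdot,a)$. If $\alpha$ is the smallest mass, then $\|g\|_h^2\ge\alpha\|g(\cdot,a)\|_\infty^2/(4L^2)$. Taking the smallest constant over $h$ and $a$ gives Assumption 3.4. The rate follows from Theorem 5.4(a) with $C=\infty$.

For (b), apply Lemma 6.5 with $E=\mathcal S$. It shows that every difference $g$ of two members of the class is $L\|g\|_\infty$-Lipschitz in $s$, where $L$ depends only on the class.

Use the notation of Appendix D.1. On a ball of radius $1/(2LH)$ around a maximizer of $|g_h|$, we have $|g_h|\ge(1-\frac1{2H})m_h$. This ball has mass at least $c_0(2LH)^{-n}$. By (3),
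$$\Big(1-\frac1{2H}\Big)m_h\le m_{h+1}+c_0^{-1/2}(2LH)^{n/2}\rho_K.$$
Since $(1-\frac1{2H})^{-H}\le2$, iteration gives $m_h\le2Hc_0^{-1/2}(2LH)^{n/2}\rho_K$ for all $h$. ∎

## F Auxiliary lemmas

**Lemma F.1 (Bernstein's inequality).** Let $X_1,\dots,X_K$ be i.i.d. with $|X_k|\le b$ and $\mathbb EX_k^2\le\sigma^2$. Then for $t>0$,
$$\Pr\Big(\Big|\frac1K\sum_kX_k-\mathbb EX_1\Big|\ge t\Big)\le2\exp\Big(-\frac{Kt^2}{2\sigma^2+4bt/3}\Big).$$

**Lemma F.2.** (a) Two laws on $\{-2,2\}$ with means $r,r'\in[-1,1]$ have KL divergence at most $(r-r')^2/3$. (b) For $0\le q<p\le1$, $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\ge(p-q)^2/(2p)$.

*Proof.* In (a), the probabilities of the value 2 lie in $[1/4,3/4]$ and differ by $|r-r'|/4$. Bound the KL divergence by the $\chi^2$-divergence. In (b), the divergence equals $\int_q^p\frac{p-x}{x(1-x)}\,dx$, and $x(1-x)\le p$ on this range. ∎

**Lemma F.3 (Rückert and Krull; see Gunning and Rossi, 1965, Ch. II, and Atiyah and Macdonald, 1969, Ch. 10).** The ring of holomorphic germs at a point of $\mathbb C^p$ is a Noetherian local ring. If $\mathfrak m$ is its maximal ideal, then every ideal $I$ satisfies $\bigcap_{k\ge1}(I+\mathfrak m^k)=I$.
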